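\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,esint}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}

\title{An Exact Error Identity for Elliptic Problems with Nonnegative Singular Sources, and Singularity Splitting in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point or line source can make the Ritz energy unbounded below, and subtracting the leading singularity repairs this only in low dimension. We give a variational principle without this restriction. It covers linear and $p$-Laplace type equations, $1<p\le d$, with a bounded measurable, symmetric, uniformly elliptic coefficient and Lipschitz Dirichlet data. The source is any compactly supported nonnegative measure plus a bounded nonnegative function. The loss is the integral of the duality gap divided by the trial function. For trial functions and equilibrated fluxes with the natural growth at the source, we prove that it \emph{equals} a sum of nonnegative errors. This extends the Prager--Synge identity to solutions of infinite energy and, for these data, sharpens the recent uniqueness theorems for measure data to an equality. For linear problems with $C^{0,\alpha}$ coefficients and correspondingly regular data on smooth convex domains, we obtain a neural solver that uses only the leading singularity, in every dimension and for every such measure. With $N$ parameters and polynomially many samples, its $W^{1,1}$ error is $O(N^{-s/d})$ for every $s<\alpha$, up to the optimization error.
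\end{abstract}

\section{Introduction}

A variational solver for a partial differential equation is useful because its loss controls its error. In the deep Ritz method \cite{EY}, the excess energy is half the squared error in the energy norm. The identity of Prager and Synge \cite{PS} says more. If a trial function is paired with a flux that balances the source, then their duality gap, which is computable, equals the sum of their errors. No unknown constant appears and the coefficient need not be regular. The identity extends to convex energies and is the basis of guaranteed error control \cite{Repin,BK,GO}.

Both statements require a solution of finite energy. A point charge, or a thin vessel in three-dimensional tissue, produces a solution of infinite energy. In this work we show that an exact identity survives for such sources once the gap is divided by the trial function.

\subsection{Mathematical formulation}\label{ssec:form}

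Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain, let $1<p\le d$, and set $p'=p/(p-1)$. Let $A$ be a measurable symmetric matrix field with $\Lambda^{-1}I\le A\le\Lambda I$. Write $|\xi|_A=(A(x)\xi\cdot\xi)^{1/2}$ and $\cA(x,\xi)=|\xi|_A^{p-2}A(x)\xi$. We consider
\begin{equation}\label{pde}
-\nabla\cdot\cA(x,\nabla w)=\mu:=S+f\quad\text{in }\Omega,\qquad w=g\quad\text{on }\partial\Omega .
\end{equation}
Here $S\ge0$ is a finite measure with compact support $K\subset\Omega$, $0\le f\in L^\infty(\Omega)$, and $g$ is Lipschitz on $\overline\Omega$. Adding a constant, we assume $g\ge1$. The measure $S$ may live on points, curves, branching networks or fractal sets. If $p=2$, a problem with signed data is the difference of two problems of this form.

Let $T_kw=\min(w,k)$. A \emph{solution} is an $\cA$-superharmonic function $w$ \cite[Chapter 7]{HKM} that satisfies the equation in distributions, is bounded outside a compact subset of $\Omega$, and has $T_kw-g\in W_0^{1,p}(\Omega)$ for all large $k$. In particular, $w$ is lower semicontinuous and each $T_kw$ is a quasicontinuous weak supersolution, so $w\ge1$. Solutions are constructed by mollifying $S$, as in \cite{KM92}. For $p=2$ they are given by the Green function. We write $\sigma_w=\cA(x,\nabla w)$ for the exact flux.

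For $p=2$, one established approach subtracts the singularity and computes the remainder; see \cite{GKNW} for line sources. Hu, Jin and Zhou \cite{HJZ} combined it with the deep Ritz method for $A=\kappa I$, $\kappa\in C^2$. For a point source they prove well-posedness when $d\le3$, or when $\kappa$ is constant near the source. Their generalization bound needs a bounded modified source, which they obtain from the latter condition. Another approach works in $W^{1,q}$ or in weighted spaces \cite{ABR,DA,AGM}. It gives estimates for particular sources, with constants inherited from an inf-sup condition or a regularity theorem.

For $p\ne2$, even uniqueness with general measure data was long open \cite{DMOP}. It was proved very recently, for signed measures, in \cite{Uniq} for the $p$-Laplacian, and by De Filippis, Kuusi and Mingione \cite{DKM} for strongly monotone, asymptotically homogeneous operators with $p>2$, together with qualitative stability. A solver needs in addition to know how far an \emph{approximate} solution is from the exact one.

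\subsection{Contributions and organization}

The main result is Theorem \ref{thm:main}. For $p=2$ it says the following. Let $u=g$ on $\partial\Omega$ and $-\nabla\cdot\sigma=\mu$, and let both have the natural growth at the source, specified in (A1)--(A3) below. Then
\begin{equation}\label{linear}
\int_\Omega\frac{|\sigma-A\nabla u|_{A^{-1}}^2}{u}
=\int_\Omega u\Big|\nabla\ln\frac uw\Big|_A^2
+\int_\Omega u\Big|\frac\sigma u-\frac{\sigma_w}w\Big|_{A^{-1}}^2
+2\int_{\{w<\infty\}}\Big(\frac uw-1-\ln\frac uw\Big)d\mu .
\end{equation}
The left side does not involve $w$, and each term on the right is a nonnegative measure of relative error. Our contributions are:
\begin{itemize}
\item[(i)] this identity and its analogue for all $1<p\le d$, under the assumptions of Section \ref{ssec:form} alone;
\item[(ii)] a sharp bound for the distance between two solutions with comparable sources by the relative entropy of the sources (Corollary \ref{cor:stab});
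\item[(iii)] for $p=2$, H\"older coefficients and smooth convex domains, a neural singularity splitting method for every $d$ and every $S$, with a convergence rate that includes the sampling error (Theorem \ref{thm:rate}).
\end{itemize}
To our knowledge, no error identity of this kind was known for general measure sources, even for linear equations.

Several ingredients have precedents. Testing with functions of a quotient goes back to Picone, Brezis and Oswald \cite{BO}, and D\'iaz and Sa\'a \cite{DS}. The pointwise algebra is that of the generalized Prager--Synge identity \cite{BK,GO}. Bounds on a relative Fisher information by a weighted residual are known for stationary Fokker--Planck equations \cite{BKS}. The difficulty here lies on the set $\{w=\infty\}$. It may carry all of $\mu$, the quotient $u/w$ is undefined on it, and integration by parts leaves a defect measure there. We compute this measure exactly. Identifying the concentrated part of a measure is also central in \cite{Uniq,DKM}; we use no result from those papers.

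Section \ref{sec:chall} explains why the usual losses fail. Section \ref{sec:method} proves the identity and describes the solver. Section \ref{sec:ex} gives examples, and Section \ref{sec:err} contains the error analysis. Integrals without a differential are Lebesgue integrals, $\fint$ denotes an average, balls are open, and $a\approx b$ means $C^{-1}a\le b\le Ca$.

\section{Challenges for existing losses}\label{sec:chall}

Let $p=2$, $d\ge3$, $\mu=\delta_0$, $g=1$ and $A=\kappa I$ on the unit ball, with $\kappa=1+|x|^\alpha$. Let $\Phi$ be the fundamental solution of $-\Delta$. The solution is radial and $w'=\Phi'/\kappa$. The gradients of both $w-\Phi$ and $w-\Phi/\kappa$ therefore have the exact order $|x|^{1-d+\alpha}$, so these remainders belong to $H^1$ only if $d<2+2\alpha$. Even the smooth coefficient $1+|x|^2$ defeats a Ritz method for them when $d\ge6$.

One could instead measure the residual $\sigma-A\nabla u$ in $L^1$. For measurable coefficients this is unreliable. Serrin's example \cite{Serrin,Prignet} yields a nonzero distributional solution in $W^{1,1}_0$ with zero source, so this loss can vanish at a wrong function.

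The weight $1/u$ lies between these two choices. In every dimension $d\ge3$ we have $|\nabla\Phi|^2/\Phi\approx|x|^{-d}$, which fails to be integrable only logarithmically. Any power gained by cancelling the leading singularity thus makes the weighted loss finite.

\section{The weighted gap method}\label{sec:method}

\subsection{The error identity}

Extend $\mu$ by zero and define the Wolff potentials
\[
W(x,R)=\int_0^R\big(r^{p-d}\mu(B(x,r))\big)^{\frac1{p-1}}\frac{dr}r,\qquad V(x)=1+W(x,1).
\]
We call a pair $(u,\sigma)$ \emph{admissible} if:
\begin{itemize}
\item[(A1)] $u\approx V$ a.e., and $T_ku-g\in W_0^{1,p}(\Omega)$ for all large $k$;
\item[(A2)] $\sigma\in L^1(\Omega;\R^d)$ and $-\nabla\cdot\sigma=\varrho\mu$ in distributions, for a bounded Borel function $\varrho\ge0$;
\item[(A3)] $\int_{\{u<k\}}(|\nabla u|^p+|\sigma|^{p'})\le Ck$ for all $k\ge1$.
\end{itemize}
The constants may depend on the pair and will not enter the result. Sobolev functions are identified with their quasicontinuous representatives. The flux is \emph{equilibrated} if $\varrho=1$. Put
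\[
D(\xi,s)=\tfrac1p|\xi|_A^p+\tfrac1{p'}|s|_{A^{-1}}^{p'}-s\cdot\xi,\qquad H(a|b)=a\ln\frac ab-a+b .
\]
Both are nonnegative. They vanish exactly when $s=\cA(x,\xi)$ and $a=b$, respectively. The loss is
\[
\cL(u,\sigma)=\int_\Omega\frac{D(\nabla u,\sigma)}u+\frac1{p-1}\int_\Omega H(\varrho|1)\,d\mu .
\]

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{ssec:form}, let $w$ be a solution of \eqref{pde}, let $(u,\sigma)$ be admissible, and set $h=u/w$. Then $\cL(u,\sigma)=\cE(u,\sigma)$ in $[0,\infty]$, where
\[
\cE(u,\sigma)=\int_\Omega\frac{D(\nabla u,h^{p-1}\sigma_w)}u+\int_\Omega\frac{D(h\nabla w,\sigma)}u
+\frac1{p-1}\int_{\{w<\infty\}}H(\varrho|h^{p-1})\,d\mu .
\]
The pair $(w,\sigma_w)$ is admissible and is the only admissible minimizer of $\cL$.
\end{theorem}

For $p=2$ we have $D(\xi,s)=\frac12|s-A\xi|^2_{A^{-1}}$, so $\cL$ is convex and the case $\varrho=1$ is \eqref{linear}. The proof occupies the next three subsections.

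\subsubsection{Preliminaries from potential theory}

Fix $q$ with $p-1<q<d(p-1)/(d-1)$. Fix $\gamma>p-1$ so close to $p-1$ that $(d-p)\gamma<d(p-1)$ and that the number $\theta$ defined by
\begin{equation}\label{theta}
1/\theta+1/\gamma=p'
\end{equation}
lies in $[1/p,1)$. Let $B=B(x,r)$, and let $v\ge0$ be $\cA$-superharmonic in $4B$ with Riesz measure $\mu$. We use the following classical estimates, whose constants depend only on $d,p,\Lambda,q,\gamma$:
\begin{gather}
\Big(\fint_Bv^\gamma\Big)^{1/\gamma}+r\Big(\fint_B|\nabla v|^q\Big)^{1/q}\le C\inf_Bv,
\qquad r\fint_B|\nabla\ln v|\le C\quad\text{if }v>0,\label{harnack}\\
C^{-1}W(x,r)\le v(x)\le C\inf_Bv+CW(x,2r).\label{wolff}
\end{gather}
The first line consists of the weak Harnack inequality and its standard companions from the Caccioppoli inequality \cite[Chapters 3 and 7]{HKM}. The second is due to Kilpel\"ainen and Mal\'y \cite[Theorem 1.6]{KM94}. We also use Wolff's inequality \cite[Section 4.5]{AH}: a finite nonnegative measure whose Wolff potential is integrable against the measure itself belongs to $(W^{1,p}(\R^d))'$, and so does not charge sets of zero $p$-capacity.

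Set $Z=\{w=\infty\}$, $\mu_s=\mu|_Z$ and $\mu_0=\mu-\mu_s$. Fix a compact neighborhood $K_0\subset\Omega$ of $K$ outside which $w$ is bounded, and $\zeta_0\in C_c^\infty(\Omega;[0,1])$ equal to one near $K_0$.

\begin{lemma}\label{lem:basic}
{\rm(i)} We have $w\approx V$, $Z\subset K$ and $|Z|=0$. The pair $(w,\sigma_w)$ is admissible, and $\mu_0$ does not charge sets of zero $p$-capacity.

{\rm(ii)} Let $(u,\sigma)$ be admissible. If $\varphi\in W_0^{1,p}(\Omega)\cap L^\infty(\Omega)$ vanishes a.e.\ on $\{w>t\}$ for some $t$, then $\int_\Omega\sigma\cdot\nabla\varphi=\int_\Omega\varphi\varrho\,d\mu_0$.
\end{lemma}

\begin{proof}
(i) By \eqref{harnack}, $w^\gamma$ and $\sigma_w$ are integrable on $K_0$, hence on $\Omega$. In particular, the infima of $w$ over balls of a fixed radius are bounded. So \eqref{wolff} with a fixed radius gives $w\approx V$ on $K_0$. Elsewhere both functions lie between $1$ and a constant. Since $V$ is finite off $K$, we have $Z\subset K$. Wolff's inequality applied to $\mu|_{\{V\le k\}}$ proves the claim on $\mu_0$. Testing the supersolution $T_kw$ with $\zeta_0(k-T_kw)$ gives
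\[
\int\zeta_0|\nabla T_kw|_A^p\le k\int|\sigma_w||\nabla\zeta_0|\le Ck .
\]
This proves (A3), because $\nabla w\in L^p(\Omega\setminus K_0)$.

(ii) Outside $K_0$ we have $\sigma\in L^{p'}$ and $\mu=f$, so the formula holds for $(1-\zeta_0)\varphi$ by density. Let $\psi=\zeta_0\varphi$ and $\psi_\epsilon=\psi*\rho_\epsilon$, with a radial mollifier $\rho_\epsilon$. Jensen's inequality and \eqref{harnack} give, for small $\epsilon$,
\[
\int|\nabla\psi_\epsilon|^pw^\gamma\le\int|\nabla\psi|^p(w^\gamma*\rho_\epsilon)\le C\int|\nabla\psi|^pw^\gamma\le Ct^\gamma\int|\nabla\psi|^p .
\]
Thus $\nabla\psi_\epsilon\to\nabla\psi$ weakly in $L^p(w^\gamma dx)$. Summing (A3) over dyadic levels gives $\int|\sigma|^{p'}w^{-\gamma/(p-1)}<\infty$, since $\gamma>p-1$. Hence $\sigma$ lies in the dual space and $\int\sigma\cdot\nabla\psi_\epsilon\to\int\sigma\cdot\nabla\psi$. On the other side, $\psi_\epsilon\to\psi$ boundedly and quasi-everywhere, hence $\mu_0$-a.e. Also $\psi_\epsilon\to0$ at each point of the open set $\{w>t\}\supset Z$. Therefore $\int\psi_\epsilon\varrho\,d\mu\to\int\psi\varrho\,d\mu_0$.
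\end{proof}

\subsubsection{Selection of scales at the singular set}

The next lemma finds small balls on which the flux is no larger than the enclosed mass requires, and on which a given integrable function is negligible. No density or doubling condition on $\mu$ is needed.

\begin{lemma}\label{lem:scales}
Let $0\le e\in L^1(\Omega)$. For $\mu_s$-a.e.\ $y$ there is a sequence of balls $B=B(y,r)$ with $r\to0$ along which the numbers $\lambda=(r^{1-d}\mu(\frac12B))^{1/(p-1)}$ and $m=\inf_Bw$ satisfy
\begin{equation}\label{scales}
\Big(\fint_B|\nabla w|^q\Big)^{1/q}\le C\lambda,\qquad r\lambda\le Cm,\qquad m\Big(\fint_Be^\theta\Big)^{1/\theta}=o(\lambda^p).
\end{equation}
\end{lemma}

\begin{proof}
Fix $r_0<1$ with $16r_0<\operatorname{dist}(K,\partial\Omega)$. For $y\in Z$ put $r_k=2^{-k}r_0$, $B_k=B(y,r_k)$ and
\[
a_k=\big(r_k^{p-d}\mu(B_{k+1})\big)^{\frac1{p-1}}>0,\qquad m_k=\inf_{B_k}w,\qquad b_k=m_k-m_{k-2},\qquad \Theta_k=\frac{a_k^p}{r_k^pm_k}.
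\]
These are Borel functions of $y$, and $m_k\uparrow\infty$ by lower semicontinuity. For the ball $B_k$ we have $\lambda=a_k/r_k$ and $\lambda^p/m=\Theta_k$. Test the equation with a cutoff between $B_{k+1}$ and $B_k$, and apply \eqref{harnack} to $w-m_{k-2}$. This gives
\begin{equation}\label{ab}
a_k\le Cr_k\Big(\fint_{B_k}|\nabla w|^q\Big)^{1/q}\le Cb_k\le Cm_k\qquad(k\ge0).
\end{equation}

\emph{Step 1: there are many good scales.} By the weak type $(1,1)$ maximal inequality, some $x\in B_k$ satisfies $\mu(B(x,r))\le C(r/r_k)^d\mu(B_{k-1})$ for all $r\le r_k$. For $r\ge r_k$ we have $B(x,r)\subset B(y,2r)$. Inserting both facts in $m_k\le w(x)\le CV(x)$, we get
\begin{equation}\label{ma}
m_k\le C_1\Big(1+\sum_{j=0}^ka_j\Big),
\end{equation}
with $C_1$ independent of $y$ and $k$. Let $\tilde b_k=\sum_{j=0}^k2^{-(k-j)/2}b_j$. Then $\sum_{k\le n}\tilde b_k\le4\sum_{k\le n}b_k\le8m_n$. Call $k$ \emph{good} for $y$ if $\tilde b_k\le16C_1a_k$. The other indices contribute at most $m_n/(2C_1)$ to $\sum_{k\le n}a_k$. By \eqref{ma}, the good ones contribute at least $m_n/(2C_1)-1$. Since $m_n\uparrow\infty$, every tail of the series $\sum_{k\text{ good}}a_k/m_k$ is at least $1/(2C_1)$. Hence
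\begin{equation}\label{div}
\sum_{k\text{ good}}\frac{a_k}{m_k}=\infty\qquad\text{for every }y\in Z.
\end{equation}

\emph{Step 2: geometric growth.} Let $1\le j<k$ and $y,y'\in Z$ with $|y-y'|<r_j/2$, and let $k$ be good for $y$. We claim that
\begin{equation}\label{geo}
\Theta_j(y')\le C2^{-(k-j)p/2}\,\Theta_k(y).
\end{equation}
Write $s=2^{(k-j)/2}$, $a=a_k(y)$, $a'=a_j(y')$, $m=m_k(y)$ and $m'=m_j(y')$. We have $B_{j+1}(y')\subset B_j(y)$ and $B_j(y')\subset B_{j-1}(y)$. So \eqref{ab} and goodness give
\[
a'\le Ca_{j-1}(y)\le Cb_{j-1}(y)\le Csa,\qquad m-m'\le\sum_{i=j}^kb_i(y)\le Csa,\qquad a'\le Cm'.
\]
Consequently
\[
\Big(\frac{a'}a\Big)^p\frac m{m'}\le\Big(\frac{a'}a\Big)^p+Cs\Big(\frac{a'}a\Big)^{p-1}\frac{a'}{m'}\le Cs^p.
\]
Multiplying by $(r_k/r_j)^p=s^{-2p}$ proves \eqref{geo}.

\emph{Step 3: $e$ is large at few good scales.} Fix $\epsilon>0$. Let $Z_k$ be the set of $y\in Z$ for which $k$ is good and $(\fint_{B_k}e^\theta)^{1/\theta}>\epsilon\Theta_k$. Let $Z_k(x)=Z_k\cap B(x,r_k/4)$. Since $a_k/m_k=\Theta_kr_k^d/\mu(B_{k+1})$, Tonelli's theorem gives
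\begin{equation}\label{fub}
\sum_{k=1}^n\int_{Z_k}\frac{a_k}{m_k}\,d\mu
=C\int_{\R^d}\sum_{k=1}^n\int_{Z_k(x)}\frac{\Theta_k(y)}{\mu(B_{k+1}(y))}\,d\mu(y)\,dx .
\end{equation}
For $y\in Z_k(x)$ we have $Z_k(x)\subset B_{k+1}(y)$. The innermost integral is therefore at most $\sup_{Z_k(x)}\Theta_k$. Given $x$, take the largest $k\le n$ with $Z_k(x)\ne\emptyset$, if there is one, and a point $y\in Z_k(x)$. By \eqref{geo}, the whole sum at $x$ is at most
\[
C\Theta_k(y)\le C\epsilon^{-1}\mathcal M(e^\theta)(x)^{1/\theta},
\]
where $\mathcal M$ is the uncentered maximal operator and $e$ is extended by zero. As $\theta<1$, $\mathcal M$ is bounded on $L^{1/\theta}$. So \eqref{fub} is at most $C\epsilon^{-1}\|e\|_{L^1}$ for all $n$.

Thus $\sum_{k:\,y\in Z_k}a_k/m_k<\infty$ for $\mu_s$-a.e.\ $y$. By \eqref{div}, such a point has infinitely many good $k$ with $y\notin Z_k$. Apply this with $\epsilon=1,\frac12,\frac13,\dots$ and take a diagonal sequence. This gives the last property in \eqref{scales}. The other two follow from \eqref{ab} and $b_k\le16C_1a_k$.
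\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Here constants may depend on the pair. By (A1) and Lemma \ref{lem:basic}, $h\approx1$. Summing (A3) over dyadic levels gives $\ln u,\ln w\in W^{1,p}(\Omega)$, so $h\in W^{1,p}(\Omega)$. Outside $K_0$ we have $h=T_ku/T_kw$ for large $k$, and hence $h-1\in W^{1,p}_0(\Omega)$. Define
\[
\ell=\frac{D(\nabla u,\sigma)}u,\qquad e=\frac{D(\nabla u,h^{p-1}\sigma_w)+D(h\nabla w,\sigma)}u,\qquad\phi(h)=\frac{h^{p-1}-1}{p-1},
\]
and set $Y=(\ln h)\sigma-\phi(h)\sigma_w\in L^1(\Omega;\R^d)$. On $\{w<\infty\}$ set
\begin{equation}\label{Q}
Q=\varrho\ln h-\phi(h)=\frac{H(\varrho|1)-H(\varrho|h^{p-1})}{p-1}.
\end{equation}

\emph{Step 1: a truncated identity.} By homogeneity, $D(h\nabla w,h^{p-1}\sigma_w)=0$. Subtracting this term and expanding, we find
\[
e-\ell=\frac{(\sigma-h^{p-1}\sigma_w)\cdot(\nabla u-h\nabla w)}u=\sigma\cdot\nabla\ln h-\sigma_w\cdot\nabla\phi(h).
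\]
Let $\eta_t=\min(1,(2-w/t)_+)$ and $\zeta\in C^1(\R^d)$. Apply Lemma \ref{lem:basic}(ii) to $\sigma$ with $\varphi=\zeta\eta_t\ln h$, and to $\sigma_w$ with $\varphi=\zeta\eta_t\phi(h)$. The difference of the two formulas is
\begin{equation}\label{trunc}
\int\zeta\eta_t(e-\ell)+\int\eta_tY\cdot\nabla\zeta=\int\zeta\eta_tQ\,d\mu_0+\int\zeta\,d\tau_t,
\qquad d\tau_t=\frac{1_{\{t<w<2t\}}}t\,Y\cdot\nabla w\,dx .
\end{equation}
By (A3), $\eta_te$ and $\eta_t\ell$ are integrable and the total variation of $\tau_t$ is bounded for $t\ge1$. Taking $\zeta=1$ and $t\to\infty$ shows that $\int e$ and $\int\ell$ are either both infinite or both finite. In the first case the identity holds. We assume the second from now on.

\emph{Step 2: the defect measure.} For each $\delta>0$ there is $C_\delta$ such that
\[
|\xi-\xi'|\le C_\delta D(\xi,\cA(x,\xi'))^{1/p}+\delta|\xi'|,\qquad
|s-\cA(x,\xi')|\le C_\delta D(\xi',s)^{1/p'}+\delta|\xi'|^{p-1}.
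\]
Indeed, normalize the arguments by homogeneity. The arguments and matrices for which the left side is at least the last term then form a compact set, on which $D$ is continuous and positive. With $\xi'=h\nabla w$, and after renaming $\delta$, we obtain
\begin{equation}\label{small}
w|\nabla h|\le C_\delta(we)^{1/p}+\delta|\nabla w|,\qquad
|\sigma-h^{p-1}\sigma_w|\le C_\delta(we)^{1/p'}+\delta|\nabla w|^{p-1}.
\end{equation}

Let $d\nu_t=t^{-1}1_{\{t<w<2t\}}|\nabla w|_A^p\,dx$. For large $t$, the measures $\nu_t$ and $\tau_t$ are supported in $K_0$. Testing $\sigma_w$ with $\zeta\eta_t$, where $\zeta\in C_c^\infty(\Omega)$, gives
\[
\int\zeta\,d\nu_t=\int\eta_t\sigma_w\cdot\nabla\zeta-\int\zeta\eta_t\,d\mu_0\longrightarrow\int\zeta\,d\mu_s .
\]
By \eqref{small} and Young's inequality, $|Y||\nabla w|\le C(we+|\nabla w|^p)$. Hence $|\tau_t|\le C\nu_t+Ce1_{\{w>t\}}dx$. The last measure tends to zero in total variation. So a subsequence of $\tau_t$ converges weakly to $\vartheta\mu_s$, for a bounded Borel function $\vartheta$. In the limit, \eqref{trunc} reads
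\begin{equation}\label{limit}
\int\zeta(e-\ell)+\int Y\cdot\nabla\zeta=\int\zeta Q\,d\mu_0+\int\zeta\vartheta\,d\mu_s\qquad\text{for all }\zeta\in C^1(\R^d).
\end{equation}

\emph{Step 3: the value of $\vartheta$.} By \eqref{limit} and $|Z|=0$, the distribution $-\nabla\cdot Y$ is a finite measure whose restriction to $Z$ is $\vartheta\mu_s$. Let $\zeta_r$ be a smooth, radially nonincreasing cutoff supported in $B(y,r)$, equal to one on $B(y,r/2)$, with $|\nabla\zeta_r|\le C/r$. It is a superposition of indicators of balls centered at $y$. The Besicovitch differentiation theorem therefore gives, for $\mu_s$-a.e.\ $y$,
\begin{equation}\label{bes}
\frac{\int\sigma\cdot\nabla\zeta_r}{\int\sigma_w\cdot\nabla\zeta_r}\to\varrho(y),\qquad
\frac{\int Y\cdot\nabla\zeta_r}{\int\sigma_w\cdot\nabla\zeta_r}\to\vartheta(y)\qquad(r\to0).
\end{equation}
Fix such a point at which Lemma \ref{lem:scales} also applies to $e$, and let $B$ run through the balls of that lemma.

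We first show that $h$ is nearly constant on $B$. By \eqref{small}, \eqref{harnack}, \eqref{scales} and $\theta\ge1/p$,
\[
r\fint_B|\nabla h|\le C_\delta\,r\,m^{-1/p'}\Big(\fint_Be^\theta\Big)^{\frac1{p\theta}}+C\delta
=C_\delta\,o(r\lambda/m)+C\delta=C_\delta\,o(1)+C\delta .
\]
Since $\delta$ is arbitrary, the left side tends to zero. By Poincar\'e's inequality and $h\approx1$, there is $c>0$ such that $\fint_B|h-c|\to0$ along a subsequence. As $h$ is bounded, the same holds for every positive power of $|h-c|$. Since $q>p-1$, H\"older's inequality and \eqref{scales} give
\[
\fint_B|h-c||\sigma_w|=o(\lambda^{p-1}).
\]

Next, H\"older's inequality with \eqref{theta}, followed by \eqref{harnack} and \eqref{scales}, gives
\[
\fint_B(we)^{1/p'}\le\Big[\Big(\fint_Bw^\gamma\Big)^{1/\gamma}\Big(\fint_Be^\theta\Big)^{1/\theta}\Big]^{1/p'}=o(\lambda^{p-1}).
\]
So $\fint_B|\sigma-h^{p-1}\sigma_w|=o(\lambda^{p-1})$ by \eqref{small}. Combining these estimates,
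\[
\fint_B|\sigma-c^{p-1}\sigma_w|+\fint_B\big|Y-(c^{p-1}\ln c-\phi(c))\sigma_w\big|=o(\lambda^{p-1}).
\]
Integrated against $\nabla\zeta_r$, both errors are $o(r^{d-1}\lambda^{p-1})=o(\mu(\frac12B))$. The denominators in \eqref{bes} equal $\int\zeta_r\,d\mu\ge\mu(\frac12B)$. It follows that
\[
\varrho(y)=c^{p-1},\qquad\vartheta(y)=c^{p-1}\ln c-\phi(c)=\frac{H(\varrho(y)|1)}{p-1}.
\]

\emph{Step 4: conclusion.} Insert this value and \eqref{Q} in \eqref{limit} with $\zeta=1$:
\[
\int(e-\ell)=\frac1{p-1}\int H(\varrho|1)\,d\mu-\frac1{p-1}\int H(\varrho|h^{p-1})\,d\mu_0 .
\]
This is $\cL=\cE$. Finally, $\cL(w,\sigma_w)=0$. If $\cL(u,\sigma)=0$, the first term of $\cE$ forces $\nabla h=0$, so $h=1$. The second then forces $\sigma=\sigma_w$. \qed

\begin{corollary}\label{cor:stab}
Let $w$ and $u$ solve \eqref{pde} with the same $g$ and with sources $\mu$ and $\varrho\mu$, where $\varrho\approx1$. Then
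\[
\int_\Omega u^{p-1}\big(\cA(x,\nabla\ln u)-\cA(x,\nabla\ln w)\big)\cdot\nabla\ln\frac uw\le\frac1{p-1}\int_\Omega(\varrho\ln\varrho-\varrho+1)\,d\mu .
\]
Equality holds if $\mu$ is concentrated on a set of zero $p$-capacity. In particular, \eqref{pde} has at most one solution.
\end{corollary}

\begin{proof}
The pair $(u,\cA(x,\nabla u))$ is admissible by Lemma \ref{lem:basic}, and its gap vanishes. Apply Theorem \ref{thm:main}, homogeneity, and the relation
\[
D(\xi,\cA(x,\xi'))+D(\xi',\cA(x,\xi))=(\cA(x,\xi)-\cA(x,\xi'))\cdot(\xi-\xi').
\]
If $\mu$ is concentrated on a set of zero capacity, then $\mu_0=0$ and the last term of $\cE$ is absent.
\end{proof}

\subsection{Solution splitting}\label{ssec:split}

We now construct explicit pairs of finite loss. In the rest of this section and in Section \ref{sec:err} we assume
\begin{equation}\tag{H}\label{H}
p=2,\quad\Omega\text{ is smooth and convex},\quad A,f\in C^{0,\alpha}(\overline\Omega),\quad g\in C^{1,\alpha}(\overline\Omega),\quad0<\alpha\le1 .
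\end{equation}
The dimension and the measure $S$ remain arbitrary, and constants may depend on all the data. We may assume $0\in\Omega$. Fix $\chi\in C^\infty(\overline\Omega)$ with $0<\chi\le1$ in $\Omega$, $\chi=1$ near $K$, and $\chi=0$, $\nabla\chi\ne0$ on $\partial\Omega$. Following Levi, freeze the coefficient at the pole:
\[
\Gamma_y(x)=(\det A(y))^{-1/2}\,\Phi\big(A(y)^{-1/2}(x-y)\big).
\]
If $d=2$, add a constant so that $\Gamma_y\ge1$ on $\overline\Omega$. The singular parts of the solution and of the flux are
\[
u_0=g+\chi\int\Gamma_y\,dS(y),\qquad\sigma_0=\sigma_f+\int A(y)\nabla\Gamma_y\,dS(y),\qquad\sigma_f(x)=-x\int_0^1t^{d-1}f(tx)\,dt .
\]
Then $u_0\approx V$ and $-\nabla\cdot\sigma_0=\mu$. For $0<s\le2$ define $I_s(x)=1+\int|x-y|^{s-d}dS(y)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
I_s\in L^1(\Omega),\qquad I_2\le CV,\qquad I_{1+s}^2\le I_2\,I_{2s}\quad(0<s\le1).
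\end{equation}

\begin{proposition}\label{prop:split}
Under \eqref{H}, the pair $(u_0,\sigma_0)$ is admissible and $|\sigma_0-A\nabla u_0|^2/u_0\le CI_{2\alpha}$. In particular, its loss is finite.
\end{proposition}

\begin{proof}
Let $F_y=A\nabla(\chi\Gamma_y)-A(y)\nabla\Gamma_y$. For $y$ near $K$ we have $|F_y(x)|\le C|x-y|^{1-d+\alpha}$. Hence $\sigma_0-A\nabla u_0=\sigma_f-A\nabla g-\int F_y\,dS$ is bounded by $CI_{1+\alpha}$, and \eqref{CS} gives the inequality.

Replace $S$ by a mollification, and call the resulting pair $(u_\epsilon,\sigma_\epsilon)$. Then $u_\epsilon$ is Lipschitz and $\sigma_\epsilon$ is bounded. The same argument bounds $\int|\sigma_\epsilon-A\nabla u_\epsilon|^2/u_\epsilon$ uniformly in $\epsilon$, and $\|\sigma_\epsilon\|_{L^1}\le C$. For $k\ge\max g$, testing with $T_ku_\epsilon-g$ gives $\int\sigma_\epsilon\cdot\nabla T_ku_\epsilon\le Ck$. Therefore
\[
\int|\nabla T_ku_\epsilon|_A^2\le\int_{\{u_\epsilon<k\}}|\sigma_\epsilon-A\nabla u_\epsilon|_{A^{-1}}^2+2\int\sigma_\epsilon\cdot\nabla T_ku_\epsilon\le Ck .
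\]
The map $y\mapsto\Gamma_y$ is continuous into $L^1(\Omega)$, so $u_\epsilon\to u_0$ in $L^1$. Weak compactness gives $T_ku_0-g\in H_0^1(\Omega)$ and $\int|\nabla T_ku_0|^2\le Ck$. The bound on $\sigma_0$ in (A3) now follows from the inequality already proved.
\end{proof}

\subsection{The neural solver}

Let $v$ be a scalar function and $\Psi$ a skew-symmetric matrix field, both in $C^1(\overline\Omega)$. The field $(\operatorname{Div}\Psi)_i=\sum_j\partial_j\Psi_{ij}$ is divergence free; this parametrization was used for networks in \cite{RLC}. Fix a smooth function $\omega\ge\frac14$ with $0\le\omega'\le1$, bounded $\omega''$, and $\omega(t)=t$ for $t\ge\frac12$. The trial pair is
\begin{equation}\label{ansatz}
u=\omega(u_0+\chi v),\qquad\sigma=\sigma_0+\operatorname{Div}\Psi .
\end{equation}
Since $u-u_0$ is bounded and $u\ge\frac14$, Proposition \ref{prop:split} and the chain rule show that this pair is admissible, with $\varrho=1$. The boundary condition and the flux balance hold exactly, so there is no penalty parameter.

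Let $\mathcal N(L,N,R)$ be the set of $(v,\Psi)$ whose entries are $\tanh$ networks of depth at most $L$, with at most $N$ nonzero parameters in total, each bounded by $R$. By \eqref{CS} and (A3), we can fix a probability density
\[
\pi\ge C^{-1}\big(I_{2\alpha}+|\nabla\ln u_0|^2\big)\quad\text{on }\Omega .
\]
Draw $X_1,\dots,X_n$ independently from $\pi$. The method minimizes over $\mathcal N(L,N,R)$ the empirical loss
\[
\widehat\cL=\frac1n\sum_{i=1}^n\frac{\ell(X_i)}{\pi(X_i)},\qquad\ell=\frac{|\sigma-A\nabla u|_{A^{-1}}^2}{2u}.
\]
We treat $u_0$, $\nabla u_0$ and $\sigma_0$ as known exactly. The integrals against $S$ are finite sums for point sources and one-dimensional integrals for curves.

\section{Examples and discussions}\label{sec:ex}

The examples below are analytic; we report no numerical experiments.

\begin{example}[A direct check]
Let $p=2$, $g=1$ and $\mu=\delta_y$, and let $G$ be the Green function with pole $y$. Then $w=1+G$. Take $u=1+\varrho G$ and $\sigma=A\nabla u$ with a constant $\varrho>0$, so that $\cL=H(\varrho|1)$. The map $G$ pushes $|\nabla G|_A^2\,dx$ forward to Lebesgue measure on $(0,\infty)$. Hence
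\[
\cE=\int_0^\infty\frac{(\varrho-1)^2\,dt}{(1+t)^2(1+\varrho t)}=\varrho\ln\varrho-\varrho+1=\cL .
\]
Here the entire loss is accounted for by the defect measure $\vartheta\mu_s$.
\end{example}

\begin{example}[The classical identity]
Suppose that $w$ is bounded and $\varrho=1$. Add a constant $t$ to $g$, $u$ and $w$, multiply the identity by $t$, and let $t\to\infty$. The last term of $\cE$ is $O(t^{-2})$ and drops out. What remains is $\int D(\nabla u,\sigma)=\int D(\nabla u,\sigma_w)+\int D(\nabla w,\sigma)$, the generalized Prager--Synge identity.
\end{example}

\begin{example}[Nonlinear point sources]
Let $p<d$, $A\in C^{0,\alpha}(\overline\Omega)$, $g=1$ and $\mu=\sum_ic_i\delta_{x_i}$, a finite sum with $c_i>0$. A multiple $\Gamma_i$ of $|A(x_i)^{-1/2}(x-x_i)|^{(p-d)/(p-1)}$ solves $-\nabla\cdot\cA(x_i,\nabla\Gamma_i)=c_i\delta_{x_i}$. With $\Omega$ and $\chi$ as above, put $u_0=1+\chi\sum_i\Gamma_i$ and $\sigma_0=\sum_i\cA(x_i,\nabla\Gamma_i)$. The pairs \eqref{ansatz} are again admissible. At distance $r$ from $x_i$, the triple $(A,\nabla u,\sigma)$ differs from its frozen counterpart by a relative error $O(r^\alpha)$, and $D$ vanishes to second order at the latter. Since $|\nabla\Gamma_i|^p/\Gamma_i\approx r^{-d}$, the loss density is $O(r^{2\alpha-d})$. Every such pair thus has a finite loss, and that loss equals its error.
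\end{example}

\section{Error analysis}\label{sec:err}

Throughout this section \eqref{H} holds. By Theorem \ref{thm:main}, it suffices to bound the loss of the computed pair.

\subsection{Approximation error}

We have $w=w_0+\int G_y\,dS(y)$, where $G_y$ is the Green function and $w_0$ solves \eqref{pde} with $S=0$. Schauder theory gives $w_0\in C^{1,\beta}(\overline\Omega)$ for $\beta<\alpha$. Set
\[
R_y=G_y-\chi\Gamma_y,\qquad j_y=A\nabla G_y-A(y)\nabla\Gamma_y=A\nabla R_y+F_y .
\]
The field $j_y$ is divergence free in $\Omega$.

\begin{lemma}\label{lem:kernel}
Let $0<\beta<\alpha$, $y\in K$, $x\in\overline\Omega$ and $r=|x-y|>0$. If $X$ is $\nabla R_y$ or $j_y$, then, uniformly in $y$,
\[
|X(x)|\le Cr^{1-d+\beta},\qquad|X(x)-X(x')|\le Cr^{1-d}|x-x'|^\beta\quad(x'\in\overline\Omega,\ |x-x'|\le r/4).
\]
Moreover $|R_y(x)|\le Cr^{2-d+\beta}$ if $d\ge3$, and $\|R_y\|_{C^{0,\beta}}\le C$ if $d=2$.
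\end{lemma}

\begin{proof}
We have $-\nabla\cdot(A\nabla R_y)=\nabla\cdot F_y$, and $R_y\in W_0^{1,t}(\Omega)$ for $t<d/(d-1)$. For continuous $A$ and smooth $\Omega$, the operator is an isomorphism from $W_0^{1,t}$ to $W^{-1,t}$ for all $1<t<\infty$ \cite{AQ}. The fields $F_y$ are bounded in $L^t$ for $t=d/(d-1-\beta)$, so $\|\nabla R_y\|_{L^t}\le C$ for this $t$.

On $\Omega\cap B(x,r/2)$ we have $\sup|F_y|+r^\beta[F_y]_\beta\le Cr^{1-d+\beta}$. The scaled interior and boundary Schauder estimates \cite[Section 8.11]{GT} then give, on $\Omega\cap B(x,r/4)$,
\[
\sup|\nabla R_y|+r^\beta[\nabla R_y]_\beta\le Cr^{-d/t}\|\nabla R_y\|_{L^t}+Cr^{1-d+\beta}\le Cr^{1-d+\beta}.
\]
The bounds for $j_y$ follow. For $d\ge3$, integrate $\nabla R_y$ from $x$ to $\partial\Omega$ along the ray pointing away from $y$. For $d=2$, use Morrey's embedding.
\end{proof}

\begin{proposition}\label{prop:approx}
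For every $0<s<\alpha$ there are $L,c,C$ such that $\inf_{\mathcal N(L,N,N^c)}\cL\le CN^{-2s/d}$ for all $N\ge2$.
\end{proposition}

\begin{proof}
Choose $0<\delta<\beta<\alpha$ with $\beta-\delta>s$. We approximate the remainders
\[
z=w-u_0=w_0-g+\int R_y\,dS,\qquad j=\sigma_w-\sigma_0=A\nabla w_0-\sigma_f+\int j_y\,dS .
\]

\emph{Smoothing.} Fix a probability density $\rho\in C_c^\infty(\Omega)$, and for small $\epsilon$ put
\[
J\varphi(x)=\int\varphi((1-\epsilon)x+\epsilon x')\rho(x')\,dx'.
\]
This is well defined on $\overline\Omega$ by convexity. It satisfies $\nabla J\varphi=(1-\epsilon)J\nabla\varphi$ and $\|J\varphi\|_{C^m}\le C_m\epsilon^{-d-m}\|\varphi\|_{L^1}$. In particular, $Jj$ is divergence free. In the notation of Lemma \ref{lem:kernel},
\[
|JX-X|+\epsilon|JX|\le Cr^{1-d}\min(r,\epsilon)^\beta,\qquad|JR_y-R_y|\le C\epsilon^\beta r^{2-d}.
\]
For $r\ge4\epsilon\operatorname{diam}\Omega$, these follow from the H\"older and gradient bounds of the lemma. For smaller $r$, estimate the two terms of each difference separately, using $|JX|\le C\epsilon^{1-d+\beta}$ and, if $d\ge3$, $|JR_y|\le C\epsilon^{2-d+\beta}$. If $d=2$, use $R_y\in C^{0,\beta}$. Since $\min(r,\epsilon)^\beta\le r^\delta\epsilon^{\beta-\delta}$, integration in $y$ gives
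\begin{equation}\label{smooth}
|\nabla(Jz-z)|+|Jj-j|\le C\epsilon^{\beta-\delta}I_{1+\delta},\qquad|Jz-z|\le C\epsilon^\beta I_2 .
\end{equation}

\emph{The constraints.} The function $z$ is $C^{1,\beta}$ near $\partial\Omega$ and vanishes on it. By interpolation, $\|Jz\|_{C^{1,\delta}(\partial\Omega)}\le C\epsilon^{\beta-\delta}$. The harmonic extension $z_b$ of $Jz|_{\partial\Omega}$ therefore has $\|z_b\|_{C^1}\le C\epsilon^{\beta-\delta}$, and also $\|z_b\|_{C^{m+1}}\le C_m\epsilon^{-d-m-2}$. Define
\[
\bar v=\frac{Jz-z_b}\chi,\qquad\bar\Psi_{ik}(x)=\int_0^1t^{d-2}\big[(Jj)_i(tx)\,x_k-(Jj)_k(tx)\,x_i\big]dt .
\]
Differentiation gives $\operatorname{Div}\bar\Psi=Jj$. Since $\chi$ has a simple zero on $\partial\Omega$, both $\bar v$ and $\bar\Psi$ have $C^m(\overline\Omega)$ norm at most $C_m\epsilon^{-d-m-2}$.

\emph{Networks.} We use the following consequence of \cite[Proposition 4.8]{GR}. Let $m\ge3$ and let $\eta$ be small. Each function in the unit ball of $W^{m,\infty}$ of a cube is within $\eta$ in $W^{1,\infty}$ of a $\tanh$ network whose depth is bounded in terms of $d$ and $m$, and which has $O(\eta^{-d/(m-2)})$ nonzero parameters, bounded by a power of $1/\eta$.

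Extend $\bar v$ and $\bar\Psi$ to a cube and apply this with $\eta=\epsilon^{d+m+3}$. We obtain networks $(v,\Psi)$ within $C\epsilon$ of $(\bar v,\bar\Psi)$ in $C^1$, with $O(\epsilon^{-d(d+m+3)/(m-2)})$ parameters. By \eqref{smooth} and \eqref{CS}, $|u_0+\chi v-w|\le w/2$ for small $\epsilon$. Hence $u=u_0+\chi v\ge w/2$ in \eqref{ansatz}. As $\sigma-A\nabla u=(\sigma-\sigma_w)-A\nabla(u-w)$, the same two estimates give
\[
\cL\le C\epsilon^{2(\beta-\delta)}\int\frac{I_{1+\delta}^2}{I_2}\le C\epsilon^{2(\beta-\delta)}\int I_{2\delta}\le C\epsilon^{2(\beta-\delta)} .
\]
Choose $m$ with $(\beta-\delta)(m-2)/(d+m+3)\ge s$. This proves the claim for large $N$. For bounded $N$, use the zero network and Proposition \ref{prop:split}.
\end{proof}

\subsection{Generalization error}

The next lemma is a standard multiplicative concentration bound. Combined with Theorem \ref{thm:main}, its first inequality certifies the error of any trained network, whether or not it is a minimizer.

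\begin{lemma}\label{lem:stat}
Consider a family of pairs \eqref{ansatz} with $\ell/\pi\le M$. Suppose that it contains $P$ members whose functions $\ell/\pi$ form an $M/n$-net for the family in the supremum norm. For $t\ge1$, with probability at least $1-2Pe^{-t}$, all members satisfy
\[
\cE=\cL\le2\widehat\cL+5Mt/n,\qquad\widehat\cL\le2\cL+4Mt/n .
\]
\end{lemma}

\begin{proof}
For $0\le a\le1$ we have $e^a\le1+2a$ and $e^{-a}\le1-a/2$. For a fixed member, independence then gives
\[
\mathbb E\,e^{n(\widehat\cL-2\cL)/M}\le1,\qquad\mathbb E\,e^{n(\cL/2-\widehat\cL)/M}\le1 .
\]
Apply Markov's inequality and a union bound over the net. Passing to an arbitrary member changes $\cL$ and $\widehat\cL$ by at most $M/n$.
\end{proof}

We also relate $\cE$ to standard norms.

\begin{lemma}\label{lem:norm}
Every admissible pair satisfies
\[
2\int_\Omega w\,\big|\nabla\sqrt{u/w}\big|_A^2\le\cE,\qquad\|u-w\|_{W^{1,1}(\Omega)}\le C\big(\sqrt\cE+\cE\big),
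\]
with $C$ independent of the pair.
\end{lemma}

\begin{proof}
The left side of the first inequality is the first term of $\cE$. Let $\psi=\sqrt{u/w}-1\in H_0^1\cap L^\infty$ and $r=|x-y|$. We have $\nabla\cdot((x-y)r^{1-d})=r^{1-d}$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int\psi^2r^{1-d}\le4\operatorname{diam}(\Omega)\int|\nabla\psi|^2r^{2-d}.
\]
Integrating against $S$ and adding Poincar\'e's inequality, we get $\int I_1\psi^2\le C\int I_2|\nabla\psi|^2\le C\cE$. Lemma \ref{lem:kernel} gives $w+|\nabla w|\le CI_1$. Since $u-w=w(\psi^2+2\psi)$,
\[
|u-w|+|\nabla(u-w)|\le CI_1(|\psi|+\psi^2)+2w(1+|\psi|)|\nabla\psi| .
\]
The Cauchy--Schwarz inequality and $I_1\in L^1(\Omega)$ complete the proof.
\end{proof}

\begin{theorem}\label{thm:rate}
Assume \eqref{H}, with any $d\ge2$ and any finite measure $S\ge0$ of compact support in $\Omega$. Let $0<s<\alpha$. There are constants $L,c,c',C$, depending on $s$, the data and the choices of $\chi,\omega,\pi$, with the following property. If $N\ge2$ and $n\ge N^{c'}$, then with probability at least $1-e^{-N}$ every pair $(\hat u,\hat\sigma)$ that minimizes $\widehat\cL$ over $\mathcal N(L,N,N^c)$ up to an error $\epsilon_{\rm opt}\le1$ satisfies
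\[
\cE(\hat u,\hat\sigma)\le CN^{-2s/d}+2\epsilon_{\rm opt},\qquad
\|\hat u-w\|_{W^{1,1}}+\big\|\sqrt{\hat u/w}-1\big\|_{H^1}\le C\big(N^{-s/d}+\sqrt{\epsilon_{\rm opt}}\big).
\]
\end{theorem}

\begin{proof}
Take $L$ and $c$ from Proposition \ref{prop:approx}. Suppose that $\|(v,\Psi)\|_{C^1}\le b$ with $b\ge1$. With $\omega'$ evaluated at $u_0+\chi v$,
\[
\sigma-A\nabla u=(\sigma_0-A\nabla u_0)+\operatorname{Div}\Psi-\omega'A\nabla(\chi v)+(1-\omega')A\nabla u_0 .
\]
The last term vanishes unless $u_0\le b+1$, and there $|\nabla u_0|\le Cb\sqrt\pi$. By Proposition \ref{prop:split}, the residual is thus at most $Cb\sqrt{\pi u_0}$. Its Lipschitz constant with respect to $(v,\Psi)\in C^1$ obeys the same bound. Moreover $u\ge\max(\frac14,u_0/(8b))$. Hence $\ell/\pi$ is bounded by $Cb^3$, and is $Cb^3$-Lipschitz in $(v,\Psi)$, uniformly in $x$.

The depth is fixed, and $\tanh$ and its first two derivatives are bounded. Induction over the layers shows that on $\mathcal N(L,N,N^c)$ we may take $b\le N^C$, and that the map from parameters to $C^1$ is $N^C$-Lipschitz. There are at most $N^{CN}$ sparsity patterns. So Lemma \ref{lem:stat} applies with $M=N^C$ and $\ln P\le CN\ln(Nn)$. Take $t=\ln P+N+1$. Its two inequalities give
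\[
\cE(\hat u,\hat\sigma)\le4\inf_{\mathcal N(L,N,N^c)}\cL+2\epsilon_{\rm opt}+13Mt/n .
\]
If $c'$ is large, the last term is at most $CN^{-2s/d}$. Proposition \ref{prop:approx} and Lemma \ref{lem:norm} now give the assertions.
\end{proof}

The exponent does not depend on $S$. Up to an arbitrarily small loss, it is the exponent $\alpha/d$ that Schauder regularity and standard approximation give when $S=0$. For comparison, optimizing the penalty in \cite[Theorem 5.2]{HJZ} gives an $H^1$ error of order almost $N^{-2/(3d)}$ when the coefficient is constant near the source. Theorem \ref{thm:rate} gives almost $N^{-1/d}$ for every Lipschitz matrix coefficient on a smooth convex domain. Its norms are weaker near the source, and by Section \ref{sec:chall} they must be: with only the leading singularity removed, the $H^1$ error can be infinite.

\section{Conclusions}

Dividing the duality gap by the trial function turns it into an exact measure of error for problems with nonnegative measure sources. The identity holds for measurable coefficients and all $1<p\le d$, and it contains no constant that depends on the dimension, the ellipticity or the source. For linear problems under \eqref{H}, it removes the dimension barrier of singularity splitting and gives a convergence rate that includes the sampling error.

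Three limitations remain. Signed sources are covered only for $p=2$, by superposition. The a priori rate is proved only under \eqref{H}, and both its exponent and its constants depend on $d$. The optimization error can be certified after training by Lemma \ref{lem:stat}, but we do not bound it in advance.

\end{document}
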